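# Identifying Causal Abstractions Without Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank causal graph induces a causal abstraction whose variables are latent factors. Saulus, Lacoste-Julien and Sridhar (2026) identify these factors when each has two anchors: a parent that feeds no other factor and a child that depends on no other factor. We remove both anchors. (1) We prove that the factor graph and the number of factors are identifiable under a disjunctness condition that contains the anchor assumption. One of its two inequalities is optimal, and the other is optimal up to a polynomial factor. (2) For random factor graphs we find the identifiability threshold. With $m$ factors and $m^\gamma$ variables per layer, $\gamma>1$, a variable may feed $(1-o(1))\sqrt{(\gamma-1)m\log m}$ factors on average, whereas anchors disappear beyond order $\log m$. (3) In both settings we extend the identifiability of the mechanisms.

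## 1 Introduction

A causal abstraction describes how a large system responds to interventions using a few high-level variables. If these variables are learned without supervision, they can be interpreted only when the low-level system determines them.

Saulus et al. (2026) study this question for systems whose adjacency matrix is a Boolean product $A=Q\diamond R^\top$. The matrix $Q$ records edges from observed variables to latent factors, and $R$ records edges back. They show that the factors form a causal abstraction. Their central identifiability result (Theorem 2) says that $A$ determines $(Q,R)$ when every factor has an in-anchor and an out-anchor. In their Appendix B.4 they conjecture that the anchors on one side can be replaced by disjunctness.

Anchors are restrictive for distributed computations, in which every neuron may contribute to several concepts. This paper shows how much overlap identifiability can tolerate when there are no anchors on either side. We give a worst-case answer and an answer for random graphs, each with a nearly matching impossibility result. The worst-case theorem contains the anchored theorem and settles the one-sided conjecture. In both, the true model is compared with every factorization that has no more factors, without any sparsity or anchor constraint on the competitor.

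## 2 Related work

Factor graphs for causal discovery were introduced by Lopez et al. (2022). Saulus et al. (2026) connect them to causal abstraction in the sense of Beckers and Halpern (2019). We use their model, and their proposal to work with disjunct matrices (Kautz and Singleton, 1964).

Uniqueness of Boolean factorizations was studied by Ceulemans and Van Mechelen (2003), Miron et al. (2021) and DeSantis et al. (2022). The last paper expresses uniqueness in terms of cones. It also proves uniqueness when $A$ contains a permutation submatrix whose order is its Boolean rank, which is the case of two-sided anchors. Recently, Lin and Xu (2026) gave a necessary and sufficient criterion without pure nodes, checked with a SAT solver. They assume that every class of latent configurations has positive probability. In our terms, every union of child sets occurs as a row of $A$, including the rows that in-anchors would produce. We need no such completeness on either side, and our conditions are explicit inequalities.

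For random intersection graphs, Nikoletseas et al. (2012) and Göbel et al. (2025) show that large cliques come from a single label. Göbel et al. recover the labels efficiently when the edge density is bounded away from one. Chen et al. (2022) recover random sparse symmetric factorizations. These results concern recovery of the planted structure. Our random theorem excludes every competing factorization, allows the density of $A$ between layers to be $1-n^{-\Omega(1)}$, and has a converse.

Our proofs use the permutation argument for set pairs (Bollobás, 1965; Katona, 1974), weighted bounds for rectangle covers (Karchmer et al., 1995), a random covering due to Alon (1986), and the matrix Chernoff inequality (Tropp, 2012). Comparing ratios of partial derivatives goes back to Leontief (1947).

## 3 Background notions

**Definition 1 (f-DAG).** An f-DAG is an acyclic bipartite graph on variables $X_1,\dots,X_n$ and factors $Z_1,\dots,Z_m$. We set $Q_{ik}=1$ if $X_i\to Z_k$, and $R_{jk}=1$ if $Z_k\to X_j$. Write

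$$S_i=\{k:Q_{ik}=1\},\quad T_j=\{k:R_{jk}=1\},\quad P_k=\{i:k\in S_i\},\quad C_k=\{j:k\in T_j\}.$$

The low-level adjacency matrix $A=Q\diamond R^\top$ has $A_{ij}=1$ exactly when $S_i\cap T_j\neq\varnothing$. Such a pair $(i,j)$ is an *edge*. An *in-anchor* of $k$ is an $i$ with $S_i=\{k\}$, and an *out-anchor* is a $j$ with $T_j=\{k\}$.

A *rectangle* is a nonempty set $I\times J$ consisting of edges. Boolean factorizations of $A$ correspond to covers of its edges by rectangles. The true factorization uses the *blocks* $P_k\times C_k$.

**Definition 2 (Identifiability).** An f-DAG is *identifiable* if every Boolean factorization of $A$ with no more factors equals $(Q,R)$ up to a simultaneous permutation of columns.

In particular, the number of factors is then the Boolean rank of $A$. As in Theorem 2 of Saulus et al., the matrix $A$ is taken as given.

**Definition 3 (f-SCM).** A real-valued f-SCM equips an f-DAG with mechanisms $Z_k=f_k(\mathbf x_{P_k})$ and $X_j=F_j(\mathbf z_{T_j},\mathbf u)$, where $\mathbf u$ is the context. They are defined for all real $\mathbf x$ and $\mathbf z$. The low-level mechanisms are

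$$g_j(\mathbf x,\mathbf u)=F_j\big((f_k(\mathbf x))_{k\in T_j},\mathbf u\big).$$

Two f-SCMs are *$\mathcal X$-equivalent* if they have the same $g_j$. An f-SCM is *faithful* if, for every edge $(i,j)$, the function $g_j$ is nonconstant in $x_i$ for some value of its other arguments.

The state map of the induced abstraction is $\tau=(f_1,\dots,f_m)$.

## 4 Towards identifiability without anchors

**Definition 4 (Disjunctness).** $Q$ is *$a$-disjunct* if, for every $k$ and every $B\subseteq[m]\setminus\{k\}$ with $|B|\le a$, some $i\in P_k$ has $S_i\cap B=\varnothing$. The same definition applies to $R$.

If every factor has an in-anchor, then $Q$ is $a$-disjunct for all $a$. On the other hand, if the sets $S_i$ are the edges of a simple graph on $[m]$ of minimum degree $a+1$, then $Q$ is $a$-disjunct and has no anchor.

**Definition 5 (Private edges).** An edge $(i,j)$ is *private* to $k$ if $S_i\cap T_j=\{k\}$.

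**Key idea.** Without anchors, the factors cannot be read off single rows and columns of $A$. However, any competing factorization must still cover the private edges. We give each competing rectangle a unit budget and show that imitating a factor with other rectangles costs strictly more than one unit. A cover by $m$ rectangles therefore has to use the true blocks.

## 5 Theoretical results

We treat (i) arbitrary f-DAGs, (ii) random f-DAGs and (iii) the mechanisms. Complete proofs are in the appendix.

### 5.1 Identifiability of the f-DAG

Let $s,t\ge1$ be integers with $|S_i|\le s$ and $|T_j|\le t$ for all $i,j$. Put

$$w=\max(s,t),\qquad \Lambda=\binom{s+t-2}{s-1}.$$

**Assumption 1.** $Q$ is $a$-disjunct and $R$ is $b$-disjunct, for integers $a,b$ with

$$\min(a,b)\ge w\qquad\text{and}\qquad ab\ge(2w)^6\Lambda .$$

**Theorem 1 (Identifiability of $(Q,R)$).** *Under Assumption 1, the f-DAG is identifiable.*

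The condition does not involve $n$ or $m$. With anchors on both sides, $a$ and $b$ can be taken arbitrarily large, which recovers Theorem 2 of Saulus et al. Taking only $a$ large gives the following.

**Corollary 1 (One-sided anchors).** *If every factor has an in-anchor and $R$ is $\max(s,t)$-disjunct, then the f-DAG is identifiable. The same holds with the two sides exchanged.*

Both inequalities of Assumption 1 are needed, including the exponentially large term $\Lambda$.

**Theorem 2 (Sharpness).** *Let $s,t\ge2$ and $a,b\ge0$ be integers. Suppose that (i) $\min(a,b)<w$, or (ii) $(a+1)(b+1)<\Lambda$. Then some f-DAG with parameters $s,t,a,b$ is not identifiable. In case (i), it can be chosen with anchors for all factors on one side.*

Thus the order in Corollary 1 is optimal. When $s=t$, the least common order $a=b$ that guarantees identifiability is $2^s$ up to factors polynomial in $s$.

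**The one-sided conjecture.** Saulus et al. propose to assume in-anchors and $s$-disjunctness of $R$. Against arbitrary competitors this is insufficient, even when $A$ has Boolean rank $m$: the first construction in Appendix A.2 is a counterexample. Corollary 1 supplies the correct order.

If the competitor must satisfy the proposed conditions too, the conjecture holds by a short argument. The sets $C_k$ are pairwise incomparable, each is a row of $A$, and every row is a union of them. So they are exactly the minimal nonzero rows. Disjunctness then gives $S_i=\{k:C_k\subseteq\text{row }i\}$, as Saulus et al. observe.

### 5.2 Identifiability of random f-DAGs

The obstruction behind Theorem 2(ii) uses a small set of factors shared by very many variables. Typical graphs tolerate far more overlap.

Consider a fixed number (at least two) of layers of $n$ variables each, with $m$ factors between any two consecutive layers. Each edge into a factor from the preceding layer, and each edge from a factor to the next layer, is present independently with probability $p$. Then

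$$q=(1-p^2)^m$$

is the probability that two variables in consecutive layers are not adjacent. Logarithms are natural.

**Theorem 3 (Identifiability threshold).** *Let $n\to\infty$, with $m\ge(\log n)^{41}$ and $p\ge1/m$.*

1. *If $nq\ge m(\log n)^{20}$, the f-DAG is identifiable with probability tending to one.*
2. *If $nq\le m/(12\log n)$, then with probability tending to one $A$ has a factorization with strictly fewer factors.*

Since $q$ is exponential in $mp^2$, the logarithmic gap vanishes to first order when the threshold is expressed as a degree.

**Corollary 2 (Sharp threshold).** *Fix $\gamma>1$ and $0<\eta<1$. Let $n=\lfloor m^\gamma\rfloor$, $d=mp\ge1$ and*

$$d^*=\sqrt{(\gamma-1)\,m\log m}.$$

*The probability of identifiability tends to one if $d\le(1-\eta)d^*$, and to zero if $d\ge(1+\eta)d^*$. The probability that the anchor assumption holds tends to zero as soon as $d\ge(1+\eta)(\gamma-1)\log m$.*

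### 5.3 Identifiability of the mechanisms

**Definition 6 (Linked factors).** A factor $k$ is *linked* if each of its parents lies on a private edge of $k$, and all its parents lie in one connected component of the undirected graph of these edges.

A factor with an out-anchor is linked. The property also holds in both of our settings.

**Lemma 1.** *Every factor is linked under Assumption 1. The same holds with probability tending to one in the setting of Theorem 3(1).*

**Theorem 4 (Identifiability of the factors).** *Let $\mathcal M$ be a faithful f-SCM whose f-DAG is identifiable and whose factors are linked. Let $\widetilde{\mathcal M}$ be a faithful, $\mathcal X$-equivalent f-SCM with no more factors. After relabeling, the two f-DAGs coincide, and the following hold for every $k$.*

1. *If all factor mechanisms are affine in both models, then $\tilde f_k=\theta_kf_k+\theta_k'$ for constants $\theta_k\ne0$ and $\theta'_k$.*
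2. *The same holds if all $F_j$ and $\tilde F_j$ are affine in the factors.*
3. *If all mechanisms are real analytic for each fixed context, then near every point of a dense open set, $\tilde f_k=\rho\circ f_k$ for a local diffeomorphism $\rho$. If also $f_k$ and $\tilde f_k$ have connected level sets and no critical points, this holds globally for a bijection $\rho$ between their ranges.*

Parts 1 and 2 remove the out-anchors from the linear parent and linear child theorems of Saulus et al. Part 3 allows both kinds of mechanism to be nonlinear.

## 6 Discussion and future work

A low-rank causal abstraction can be identifiable even when no observed variable is specific to one factor. In random graphs, the degree allowed by identifiability is of order $\sqrt{m\log m}$, against $\log m$ for anchors. Between these scales, a learning objective that enforces anchors excludes the true model, although that model is the unique smallest one.

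Our results concern exact identifiability, and we give no learning algorithm. A polynomial gap in $w$ remains between Theorems 1 and 2(ii), and the logarithmic exponents in Theorem 3 are not optimized. Stability under errors in $A$ is a natural next question.

## Appendix A: Proofs of the theoretical results

### A.1 Proof of Theorem 1

**Lemma 2.** *A rectangle contains private edges of at most $D:=(s+t-1)\Lambda$ factors.*

*Proof.* For each such factor $k$, choose a private edge $(i_k,j_k)$ in the rectangle. Give the factors independent uniform labels in $[0,1]$. Let $\mathcal E_k$ be the event that $k$ has the largest label in $S_{i_k}$ and the smallest in $T_{j_k}$. These sets meet only in $k$, so

$$\Pr(\mathcal E_k)\ge\int_0^1x^{s-1}(1-x)^{t-1}\,dx=1/D.$$

Suppose $\mathcal E_k$ and $\mathcal E_l$ both hold, and $k$ has a smaller label than $l$. Then $S_{i_k}\cap T_{j_l}=\varnothing$, although $(i_k,j_l)$ lies in the rectangle. The events are therefore disjoint, and there are at most $D$ of them. ∎

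*Proof of Theorem 1.* The hypotheses are invariant under transposing $A$. We may thus assume $a\ge b$, which gives $a\ge8w^3$. Fix a cover by at most $m$ rectangles, and put $E=2t+3$.

**Payments.** For a rectangle $I\times J$ of the cover, let

$$K=\bigcap_{j\in J}T_j,\qquad L=\bigcap_{i\in I}S_i,$$

so that $|K|\le t$ and $|L|\le s$. If $K\cap L\ne\varnothing$, *assign* the rectangle to one factor of $K\cap L$, and let it pay $1$ to that factor. It contains no private edge of any other factor. Otherwise, call the rectangle *mixed*, and let it pay

- $(1-2/E)/|K|$ to each factor of $K$;
- $1/(Es)$ to each factor of $L$;
- $1/(ED)$ to each factor that has a private edge in it.

By Lemma 2, every rectangle pays at most $1$ in total.

We claim that a factor $k$ with no assigned rectangle receives more than $1$. Suppose that it receives at most $1$. All its private edges are covered by mixed rectangles.

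**Mixed rectangles with $k\in K$.** Summing over these rectangles,

$$\sum\frac1{|K|}\le\frac{2t+3}{2t+1}<1+\frac1t.$$

Each term is at least $1/t$. So there are at most $t$ such rectangles, and if one has $K=\{k\}$ then it is the only one.

If one has $K=\{k\}$, then $k\notin L$, so it has a row $i$ with $k\notin S_i$. Set $B=S_i$. Otherwise, form $B$ by choosing one element of $K\setminus\{k\}$ from each rectangle. In both cases $k\notin B$ and $|B|\le w$, and $T_j$ meets $B$ for every column $j$ of these rectangles.

**Mixed rectangles with $k\in L$.** There are at most $Es$ of them, and each has a column $j$ with $k\notin T_j$. Let $B'$ be the union of one such $T_j$ per rectangle. Then $k\notin B'$ and $|B'|\le Est\le5w^3$, and $S_i$ meets $B'$ for every row $i$ of these rectangles.

**The remaining private edges.** Put

$$\alpha=\lfloor(a-Est)/w\rfloor+1,\qquad\beta=\lfloor b/w\rfloor.$$

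We have $|B'|+(\alpha-1)(s-1)\le a$. By disjunctness we can choose successively $i_1,\dots,i_\alpha\in P_k$ such that the sets $S_{i_x}\setminus\{k\}$ are pairwise disjoint and avoid $B'$. Likewise $|B|+(\beta-1)(t-1)\le b$, so we can choose $j_1,\dots,j_\beta\in C_k$ such that the sets $T_{j_y}\setminus\{k\}$ are pairwise disjoint and avoid $B$. An anchor may be chosen repeatedly, which is harmless because we count index pairs $(x,y)$.

Each $T_{j_y}\setminus\{k\}$ meets at most $t-1$ of the sets $S_{i_x}$. Hence at least $\beta(\alpha-t+1)$ pairs $(x,y)$ give private edges of $k$. By the choice of $B$ and $B'$, these edges are covered by mixed rectangles with $k\notin K\cup L$.

Such a rectangle has a column $j$ with $k\notin T_j$, and $T_j$ meets at most $t$ of the sets $S_{i_x}$. So the rectangle contains $i_x$ for at most $t$ values of $x$. Similarly, it contains $j_y$ for at most $s$ values of $y$. By the third payment, at most $ED$ mixed rectangles contain private edges of $k$. Therefore

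$$\beta(\alpha-t+1)\le stED\le w^2(2w+3)(2w-1)\Lambda\le6w^4\Lambda.$$

On the other hand $\beta\ge b/(2w)$. Since $Est+w(w-1)\le5w^3$, we also have

$$\alpha-t+1\ge\frac{a-5w^3}{w}\ge\frac{3a}{8w}.$$

The product is at least $3ab/(16w^2)\ge12w^4\Lambda$. This contradiction proves the claim.

**Conclusion.** Every factor receives at least $1$, and the total paid is at most $m$. So every factor receives exactly $1$ and, by the claim, has an assigned rectangle. The cover thus consists of exactly one rectangle assigned to each factor.

The rectangle assigned to $k$ lies in $P_k\times C_k$ and contains every private edge of $k$. Since $b\ge s-1$ and $a\ge t-1$, every parent and every child of $k$ lies on such an edge. Hence the rectangle equals $P_k\times C_k$. ∎

### A.2 Proof of Theorem 2

Each construction has input variables, described by their sets $S_i$, and separate output variables, described by their sets $T_j$. It is therefore acyclic. In case (i) we may assume $b<w$, by transposition.

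**The case $b<t$.** The factors are the $m=t^t$ points of the grid $[t]^t$. The inputs are the singletons, and the outputs are the $t^t$ axis-parallel lines. Each point lies on $t$ lines that are otherwise disjoint, so $R$ is $(t-1)$-disjunct.

Using one factor for each line gives another factorization with $m$ factors, each having $t$ parents instead of one. Moreover, two lines share at most one point, so a rectangle contains at most $t$ of the $tm$ edges. The Boolean rank is thus exactly $m$. For $t=2$, this is Example 5 of DeSantis et al. (2022).

**The case $b<s$.** The factors are $0,1,\dots,s$. The inputs are all singletons and the set $\{1,\dots,s\}$. The outputs are $\{l\}$ and $\{0,l\}$ for $1\le l\le s$. Then $R$ is $(s-1)$-disjunct. The input $\{1,\dots,s\}$ is adjacent to every output, so adding an edge from it to factor $0$ does not change $A$.

**Case (ii).** Take a set $H$ of $(a+1)(s-1)+(b+1)(t-1)$ factors, each with both anchors. For every ordered partition

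$$H=U_0\sqcup\dots\sqcup U_a\sqcup V_0\sqcup\dots\sqcup V_b,\qquad|U_x|=s-1,\quad|V_y|=t-1,$$

add a factor $\pi$, with inputs $\{\pi\}\cup U_x$ and outputs $\{\pi\}\cup V_y$. Let $M$ be the number of partitions, so that $m=|H|+M$. By construction, $Q$ is $a$-disjunct and $R$ is $b$-disjunct.

Each triple $(\pi,x,y)$ defines an edge, whose *type* is $(U_x,V_y)$. By symmetry under permutations of $H$, all pairs of disjoint sets of sizes $s-1$ and $t-1$ occur equally often as types. Each $W\subseteq H$ of size $s+t-2$ has $\Lambda$ types $(U,W\setminus U)$. We can therefore split the triples into groups of size $\Lambda$, each containing one triple of every type for some $W$.

Distinct sets $U,U'\subseteq W$ of equal size satisfy $U\cap(W\setminus U')\ne\varnothing$. So the inputs and outputs of a group span a rectangle. These rectangles and the blocks of $H$ cover $A$, and their number is

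$$|H|+M(a+1)(b+1)/\Lambda<m.\qquad∎$$

### A.3 Proof of Theorem 3

Every rectangle lies between two consecutive layers. It thus suffices to treat two layers, where $Q$ and $R$ are independent $n\times m$ matrices with independent Bernoulli($p$) entries.

Write $\ell=\log n$, $\varepsilon=\ell^{-20}$ and $N=np$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and all $o(1)$ terms are uniform. The hypotheses of part 1 imply

$$m\le\varepsilon nq,\quad mp^2\le\ell,\quad p\le\varepsilon,\quad qN\ge1/\varepsilon,\quad mp\ge1/2.\tag{1}$$

In particular $q=(1+o(1))e^{-mp^2}$. The inequalities (1) remain true if one factor is deleted.

Call $S\subseteq[m]$ *typical* if $\big||S|-mp\big|\le c_0(\sqrt{mp\ell}+\ell)$, for a large constant $c_0$. A typical set has $|S|\lesssim mp\ell$ and $p|S|=mp^2+o(1)$. By Bernstein's inequality and union bounds, the following properties and their analogues for $R$ hold with probability $1-O(n^{-2})$.

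- **(G1)** Every $S_i$ is typical, and $|S_i\cap S_{i'}|\lesssim\ell$ for $i\ne i'$.
- **(G2)** $|P_k|=(1+o(1))N$, and $|P_k\cap P_l|\lesssim np^2+\ell\lesssim\varepsilon\ell N$ for $k\ne l$.
- **(G3)** For all $I\subseteq[n]$ and $K\subseteq[m]$,
$$\Big|\sum_{i\in I,\,k\in K}(Q_{ik}-p)\Big|\lesssim\sqrt{p\ell|I||K|(|I|+|K|)}+\ell(|I|+|K|).$$

For (G3), there are at most $n^{|I|+|K|}$ pairs of sets with given sizes. Define

$$\Phi(I)=\max_k|I\cap P_k|+p|I|+\varepsilon N.$$

**Lemma 3.** *Assume (G1) and (G3). For nonempty $I$, let $\nu_k=|I\cap P_k|/|I|$. Then $\sum_k(\nu_k-p)^2\lesssim\ell^2\Phi(I)/|I|$.*

*Proof.* List the positive values of $\nu_k-p$ as $z_1\ge z_2\ge\cdots$. The negative values are handled in the same way. Applying (G3) to the first $r$ of them gives

$$z_r\lesssim\sqrt{p\ell\,(1/r+1/|I|)}+\ell/r+\ell/|I|.$$

Also $z_r\le\max_k\nu_k+p$, and $\sum_rz_r\lesssim mp\ell$ by (G1). Split the indices according to which of the three terms is largest. Up to constants, their contributions to $\sum z_r^2$ are at most

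$$p\ell^2+\frac{mp\ell}{|I|},\qquad\ell^2\big(\max_k\nu_k+p\big),\qquad\frac{mp\ell^2}{|I|}.$$

The lemma follows since $mp\le\varepsilon N$. ∎

**Lemma 4.** *With probability $1-O(n^{-2})$, the following statements and their transposes hold.*

- *(a) Every rectangle $I\times J$ satisfies $|I||J|\lesssim\ell^3N\,\Phi(I)$.*
- *(b) For $\delta\le1$, every product $I\times J$ with $|I||J|\le\delta^2N^2$ contains $O(\ell^3\delta qN^2)$ private edges.*

*Proof.* Fix $\lambda\in\{0,1/\ell\}$ and put $\kappa=1-\lambda$. With the convention $0^0=1$, define

$$\xi_k(T)=\frac{\kappa(p-\mathbf 1[k\in T])}{1-\kappa p},\qquad h(S,T)=\prod_{k\in S}(1+\xi_k(T))=\frac{\lambda^{|S\cap T|}}{(1-\kappa p)^{|S|}}.$$

The mean of $h$ over a random $S$ is $\bar h(T)=\prod_k(1+p\xi_k(T))$. We have $|\xi_k|\le1$ on $T$ and $0\le\xi_k\le2p$ off $T$. For typical $S$ and $T$, taking logarithms gives

$$\bar h(T)=1+o(1),\qquad q/2\le(1-\kappa p)^{|S|}\le3q.\tag{2}$$

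Define $y_j\in\mathbb R^n$ by $y_j(i)=h(S_i,T_j)-\bar h(T_j)$. We will show that, simultaneously for all $I$,

$$\sum_j\Big(\sum_{i\in I}y_j(i)\Big)^2\lesssim\ell^3N|I|\,\Phi(I).\tag{3}$$

**Norms.** For typical $T$,

$$\operatorname{Var}_Sh(S,T)=\bar h(T)^2\Big[\prod_k\Big(1+\frac{p(1-p)\xi_k^2}{(1+p\xi_k)^2}\Big)-1\Big]\lesssim e^v-1,$$

where $v=p|T|/(1-p)+4mp^3$. Since $v=mp^2+o(1)$ and $v\lesssim mp^2\ell$,

$$e^v-1\le ve^v\lesssim mp^2\ell/q\le\varepsilon\ell N^2/n.\tag{4}$$

Given a typical $T_j$, the variables $y_j(i)^2\,\mathbf 1[S_i\text{ typical}]$ are independent. By (2) they are $O(q^{-2})$, and $q^{-2}\le\varepsilon^2N^2$. Chernoff's bound and (G1) now show that, with probability $1-O(n^{-2})$,

$$\max_j\|y_j\|^2\le\Theta:=c_1\varepsilon\ell N^2$$

for a constant $c_1$.

**Covariances.** Condition on a $Q$ satisfying (G1) and (G3). The $y_j$ are then independent and identically distributed. The $\xi_k$ are independent and centered, with variance $\sigma\le p/(1-p)$. Hence $\Gamma=\mathbb E\,y_jy_j^\top$ has entries

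$$\Gamma_{ii'}=(1+\sigma)^{|S_i\cap S_{i'}|}-(1+p\sigma)^{|S_i|}-(1+p\sigma)^{|S_{i'}|}+(1+p^2\sigma)^m.$$

The estimate in (4) gives

$$\Gamma_{ii}\le(e^{\sigma|S_i|}-1)+(e^{mp^2\sigma}-1)\lesssim\varepsilon\ell N^2/n.$$

For $i\ne i'$, each power has the form $(1+x)^r$ with $rx\lesssim p\ell=o(1)$. Expanding to first order,

$$\Gamma_{ii'}=\sigma\sum_k(Q_{ik}-p)(Q_{i'k}-p)+O(p^2\ell^2).$$

Summing over $I\times I$ and using Lemma 3,

$$n\,\mathbf 1_I^\top\Gamma\mathbf 1_I\lesssim N|I|^2\Big(\sum_k(\nu_k-p)^2+p\ell^2\Big)+\varepsilon\ell N^2|I|\lesssim\ell^2N|I|\,\Phi(I).$$

**Uniformity in $I$.** We use the following consequence of Tropp (2012, Theorem 1.1). Let $Y_j$ be independent positive semidefinite $n\times n$ matrices with $\|Y_j\|\le1$ and $\|\sum\mathbb EY_j\|\le1$. Then $\Pr(\|\sum Y_j\|\ge x)\le n(e/x)^x$ for $x\ge1$.

Apply this with $x=3\ell$, $W=n\Gamma+\Theta\,\mathrm{Id}$ and

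$$Y_j=W^{-1/2}y_jy_j^\top W^{-1/2}\,\mathbf 1[\|y_j\|^2\le\Theta].$$

Together with the norm bound, it gives $\sum_jy_jy_j^\top\preceq3\ell W$ with probability $1-O(n^{-2})$. Evaluating at $\mathbf 1_I$ proves (3).

**Part (a).** Take $\lambda=0$. On a rectangle $h=0$, so by (2) the left side of (3) is at least $|J||I|^2/2$.

**Part (b).** Take $\lambda=1/\ell$. By symmetry assume $|I|\le|J|$, so that $|I|\le N$ and $\Phi(I)\le3N$. By (2), (3) and Cauchy–Schwarz,

$$\sum_{(i,j)\in I\times J}h(S_i,T_j)\lesssim|I||J|+\sqrt{|J|\,\ell^3N^2|I|}\lesssim\ell^{3/2}\delta N^2.$$

All terms are nonnegative, and by (2) each private edge contributes at least $1/(3\ell q)$. ∎

For a set $I$ of inputs, let

$$\partial_kI=\{j\in C_k:\ S_i\cap T_j\subseteq\{k\}\text{ for some }i\in I\}.$$

**Lemma 5.** *With probability $1-O(n^{-2})$, for all $k$, $i$ and $I$,*

$$|\partial_k\{i\}|=(1+o(1))qN,\qquad|\partial_kI|\ge N\min(2/3,\ q|I|/6).$$

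*The transposed statements also hold.*

*Proof.* Condition on a $Q$ satisfying (G1). Let $1\le|I|\le\lceil3/q\rceil$ and $\mu=q|I|\le4$. For a random $T$, let $Y$ count the $i\in I$ with $(S_i\setminus\{k\})\cap T=\varnothing$. By (G1),

$$\mathbb EY=(1+o(1))\mu,\qquad\mathbb EY^2\le(1+o(1))(\mu+\mu^2).$$

Also $Y$ is independent of the event $k\in T$. Since $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$, the variable $|\partial_kI|$ is binomial with mean at least

$$(1-o(1))N\mu/(1+\mu)\gtrsim|I|/\varepsilon.$$

For a singleton, the mean is $(1+o(1))qN$.

The variable is within a factor $1\pm1/\ell$ of its mean except with probability $\exp(-\Omega(\ell^{18}|I|))$. This allows a union bound over $k$ and $I$. We obtain $|\partial_kI|\ge qN|I|/6$ for all these sets, and $|\partial_kI|\ge2N/3$ when $|I|=\lceil3/q\rceil$. Larger sets follow by monotonicity. ∎

*Proof of Theorem 3(1).* Assume (G1)–(G3) and the conclusions of Lemmas 4 and 5. Assume also Lemma 4(a) for each of the $m\le n$ graphs obtained by deleting one factor. All this holds with probability $1-O(1/n)$.

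**Weights.** By (G2) and Lemma 5, each factor has $(1+o(1))qN^2$ private edges. Give them equal weights summing to $1$, and give all other edges weight zero. Each block then has weight $1$, and the total weight is $m$.

The private edges of $k$ at any one parent or child of $k$ weigh $(1+o(1))/N$. So a whole row or column of $A$ has weight

$$O(mp\ell/N)=O(\ell\varepsilon q).\tag{5}$$

Let $I\times J$ be a rectangle of weight at least $1$. We show that it is a block. By symmetry, assume $|I|\le|J|$.

**Finding a factor.** Lemma 4(b) with $\delta=\ell^{-4}$ forces $|I||J|>\ell^{-8}N^2$, and so $|J|\ge\ell^{-4}N$. The terms $p|I|$ and $\varepsilon N$ of $\Phi(I)$ therefore contribute $o(|I||J|)$ to the bound in Lemma 4(a). Hence some $k$ satisfies

$$|I\cap P_k|\gtrsim\ell^{-11}N.$$

**Little weight lies outside its block.** The set $(I\cap P_k)\times(J\setminus C_k)$ still consists of edges after factor $k$ is deleted. In that graph, (G2) gives $\Phi(I\cap P_k)\lesssim\varepsilon\ell N$. By Lemma 4(a),

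$$|I\cap P_k|\,|J\setminus C_k|\lesssim\ell^{-16}N^2.$$

Thus $|J\setminus C_k|\lesssim\ell^{-5}N$, and $|J\cap C_k|\ge|J|/2$. The transposed argument, applied to $(I\setminus P_k)\times(J\cap C_k)$, then gives

$$|I\setminus P_k|\,|J|\lesssim\ell^{-16}N^2.$$

The part of $I\times J$ outside $P_k\times C_k$ is the union of $(I\cap P_k)\times(J\setminus C_k)$ and $(I\setminus P_k)\times J$. By Lemma 4(b), it has weight $O(\ell^{-5})$.

**Leaving the block loses weight.** Let $x=\max(|I\setminus P_k|,|J\setminus C_k|)$, and suppose $x\ge1$. By the preceding step and (5), the weight outside the block is

$$O\big(\min(\ell^{-5},\ \ell\varepsilon qx)\big)=o(\min(1,qx)).$$

Say $x=|I\setminus P_k|$, the other case being symmetric. Each column of $\partial_k(I\setminus P_k)$ has a zero in some row of $I$, so it is missing from $J$. By Lemma 5, the weight of $I\times J$ inside the block is at most

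$$1-(1-o(1))\min(2/3,\ qx/6).$$

The total weight is less than $1$, a contradiction.

So $I\times J\subseteq P_k\times C_k$. Having weight at least $1$, the rectangle contains all private edges of $k$. Every parent and child lies on one of them, so the rectangle is the block.

Finally, a cover by at most $m$ rectangles must collect weight $m$. It therefore consists of $m$ blocks. Every block occurs, since the private edges of $k$ lie in no other block. ∎

*Proof of Theorem 3(2).* If $n<m$, use one rectangle per nonzero row. Otherwise, choose $p'\le p$ such that $q'=(1-p'^2)^m$ satisfies $nq'=m/(12\ell)$. Then $mp'^2\le\ell$ and $p'\le\varepsilon$.

At density $p'$, a typical row has $(1+o(1))nq'$ zeros in conditional expectation. By Chernoff's bound, with probability tending to one every row has at most $\Delta=m/(6\ell)$ zeros. By monotonicity, the same holds at density $p$.

We now follow Alon (1986). Put each column in $J$ independently with probability $1/(\Delta+1)$, and let $I$ be the set of rows with no zero in $J$. A given edge lies in $I\times J$ with probability at least $1/(e(\Delta+1))$. After $\lceil2e(\Delta+1)\ell\rceil$ independent trials, the expected number of uncovered edges is less than $1$. So there is a cover of size at most $em/3+2e\ell+1<m$. ∎

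*Proof of Corollary 2.* We always have $q\le e^{-d^2/m}$, and $q=(1+o(1))e^{-d^2/m}$ when $d\le d^*$. Thus $nq/m$ is at least a positive power of $m$ in the first case, and at most a negative power in the second. Theorem 3 applies. The expected number of in-anchors of a given factor is

$$np(1-p)^{m-1}\le m^{\gamma-1}d\,e^{-d(1-1/m)},$$

which tends to zero in the stated range. ∎

### A.4 Proof of Lemma 1 and Theorem 4

*Proof of Lemma 1.* We show that the private edges of $k$ connect all of $P_k\cup C_k$. This property is invariant under transposition.

Under Assumption 1, we may take $a\ge b$, so $a\ge2t-2$. By disjunctness, any two children of $k$ have private edges to a common parent. Every parent has a private edge, since $b\ge s-1$.

In the random setting, Lemma 5 shows that no vertex is isolated. Let a component have parents $I$ and children $J=\partial_kI$. By symmetry, assume $|J|\le|I|$. Since $qN/6>1$, Lemma 5 forces $|J|\ge2N/3$, and hence $|I|\ge2N/3$. By (G2), there is room for only one component. ∎

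*Proof of Theorem 4.* By faithfulness, the functions $g_j$ determine $A$. Identifiability then makes the two f-DAGs equal after relabeling. Fix $k$. If $(i,j)$ is private to $k$, then in both models $x_i$ enters $g_j$ only through factor $k$.

**Part 1.** Let $c_i$ and $\tilde c_i$ be the coefficients of $x_i$ in $f_k$ and $\tilde f_k$. For $i\in P_k$ both are nonzero, by faithfulness at a private edge.

Suppose $(i,j)$ and $(i',j)$ are distinct private edges of $k$. Then $g_j$ is invariant under translations of $(x_i,x_{i'})$ along both $(c_{i'},-c_i)$ and $(\tilde c_{i'},-\tilde c_i)$. If these vectors were independent, $g_j$ would not depend on $x_i$. Hence $\tilde c_i/c_i=\tilde c_{i'}/c_{i'}$. Since $k$ is linked, this ratio is constant on $P_k$, which proves part 1.

**Part 2.** Let $e_j(\mathbf u)$ and $\tilde e_j(\mathbf u)$ be the coefficients of $z_k$ in $F_j$ and $\tilde F_j$. Write $\Delta_if(\mathbf x,r)$ for the change in $f$ when $r$ is added to $x_i$. For a private edge $(i,j)$,

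$$e_j(\mathbf u)\,\Delta_if_k(\mathbf x,r)=\tilde e_j(\mathbf u)\,\Delta_i\tilde f_k(\mathbf x,r)\qquad\text{for all }\mathbf x,r,\mathbf u.$$

By faithfulness, neither side vanishes identically. So there is a $\theta\ne0$ with $\Delta_i\tilde f_k=\theta\,\Delta_if_k$ and $e_j=\theta\,\tilde e_j$.

The first identity determines $\theta$ from $i$, and the second determines it from $j$. Since $k$ is linked, one value of $\theta$ serves all parents. Then $\tilde f_k-\theta f_k$ does not depend on any coordinate, so it is constant.

**Part 3.** For each private edge $(i,j)$ of $k$, choose a context $\mathbf u_{ij}$ for which $\partial g_j/\partial x_i$ is not identically zero. By analyticity, these finitely many derivatives are all nonzero on a dense open set $\Omega$. The chain rule gives

$$\frac{\partial g_j}{\partial x_i}=\frac{\partial F_j}{\partial z_k}\frac{\partial f_k}{\partial x_i}=\frac{\partial\tilde F_j}{\partial z_k}\frac{\partial\tilde f_k}{\partial x_i}.$$

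On $\Omega$ and at context $\mathbf u_{ij}$, all four factors are nonzero. Applying the same identity to another private edge $(i',j)$ shows that the ratio $(\partial\tilde f_k/\partial x_i)/(\partial f_k/\partial x_i)$ is the same for $i$ and $i'$.

Since $k$ is linked, $\nabla f_k$ and $\nabla\tilde f_k$ are nonzero and parallel on $\Omega$. Take local coordinates whose first coordinate is $f_k$. Then $\tilde f_k$ depends only on that coordinate, with nonzero derivative. This proves the local statement.

If neither function has critical points, the gradients are parallel everywhere by continuity. Each function is then locally constant on the level sets of the other. When these sets are connected, the two functions have the same level sets, which defines the bijection $\rho$. ∎
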